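\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Complete Recipe for Minibatch MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Markov chain Monte Carlo (MCMC) samplers are commonly designed with the recipe of Ma, Chen and Fox, which expresses a diffusion through a positive semidefinite matrix and a skew-symmetric matrix. The recipe is known to be complete for each fixed target. However, the skew-symmetric matrix supplied by the existing theorems may depend on the entire dataset, so these theorems do not identify the samplers that can be run on minibatches. In this paper, we prove completeness within the class of minibatch samplers. Consider any smooth model with nonsingular Fisher information, and any dynamics that read $b$ of the $N$ observations at a time and preserve the posterior of every dataset. The dynamics may depend on the minibatch in an arbitrary way, and auxiliary variables may jump. If $N\ge 2b+2$, we show that the skew-symmetric matrix can also be computed from minibatches of size $b$, and we determine the form of the two matrices. The part that multiplies the gradient must leave one observation out, up to an explicit term that annihilates the gradient. The threshold is sharp: the conclusion fails whenever $b<N\le 2b+1$. As consequences, we rule out any exact correction of a class of adaptive preconditioners, and we show that the topological term in the recipe on manifolds never occurs for small minibatches.
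\end{abstract}

\section{Introduction}
Markov chain Monte Carlo (MCMC) methods built on continuous dynamics, such as Hamiltonian Monte Carlo (HMC)~\cite{Neal}, explore a posterior by following its gradient. On large datasets this gradient is too costly, and stochastic gradient samplers estimate it from a \emph{minibatch} of the data~\cite{SGLD,SGRLD,SGHMC,SGNHT}. Piecewise deterministic samplers use minibatches in a different way, to set the rate at which a velocity jumps~\cite{ZigZag}.

Building on work in statistical physics~\cite{YinAo}, Ma, Chen and Fox~\cite{MCF} organized the diffusion samplers into a single recipe, parameterized by a positive semidefinite matrix $D$ and a skew-symmetric matrix $Q$. Their main theorem says that the recipe is \emph{complete}: under an integrability condition, each diffusion that preserves the target arises from some $Q$. This theorem has since been extended in several directions. Barp et al.~\cite{Barp} removed the integrability condition and treated manifolds, where a topological term must be added; see also~\cite{DaCosta}. Lee and Trutnau~\cite{LeeTrutnau} allowed Sobolev coefficients, Duffield~\cite{Duffield} allowed time-dependent marginals, and Ma et al.~\cite{MFCW} gave a counterpart for jump processes.

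All of these results fix the target first. In the diffusion case, $Q$ is then found by integrating the probability current, an operation that involves the posterior density and hence all observations jointly. The stochastic gradient algorithm of~\cite{MCF}, on the other hand, needs a $Q$ that can be evaluated without a pass through the data. Completeness for each target thus leaves open whether there are valid minibatch samplers that no usable $Q$ describes. It also does not tell us how $D$ and $Q$ may be adapted to the minibatch.

In this paper, we settle both questions. We consider all dynamics whose generator is an average over minibatches of size $b$ from $N$ observations. We do not assume that they use gradients, or that they depend linearly or continuously on the data. For $N\ge 2b+2$, we prove that each such sampler that is exact for all datasets has a matrix $Q$ that is itself an average over minibatches of size $b$, and we parameterize the matrices $D+Q$ that are needed. For every $N$ with $b<N\le 2b+1$, we construct an exact elliptic diffusion that has no such $Q$. The remaining case, $b=N$, is the known fixed-target theorem.

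Sec.~\ref{sec:framework} states these results and gives a practical update rule. In Sec.~\ref{sec:apply} we place earlier samplers in the framework, derive restrictions on new ones, and exhibit a sampler that needs the new term of our recipe. The longer proofs are in the Supplement. They combine two classical tools, a Hoeffding-type decomposition~\cite{Hoeffding,Kuo} and a Laplacian identity of the kind used by Kostant for Lie algebra homology~\cite{Kostant}.

\section{A Complete Minibatch MCMC Framework}
\label{sec:framework}
Let $x=(x_1,\dots,x_N)\in\cX^N$ be the data, $\theta\in\R^d$ the parameter, and $r\in\R^m$ a vector of auxiliary variables, with $m=0$ allowed. Write $z=(\theta,r)\in\R^n$. The target is proportional to $e^{-H}$, where
\[
H(z)=U(\theta)+K(z),\qquad U(\theta)=\sum_{i=1}^N u(\theta;x_i).
\]
Here $u(\cdot\,;\xi)$ is the negative log-likelihood of an observation $\xi$. The function $K$ does not depend on the data, and contains the prior and the energy of $r$. Both are smooth, meaning $C^\infty$, and we put $\rho=e^{-K}$. Throughout, $a,c$ index all coordinates of $z$, while $j,l$ index those of $\theta$ and $\alpha$ those of $r$. Our only further assumption on the model is the following.
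\begin{equation}
\text{For each $\theta$, the set $\{\nabla u(\theta;\xi):\xi\in\cX\}$ lies in no affine hyperplane of $\R^d$.}\tag{A}
\end{equation}
This holds whenever the Fisher information, that is, the covariance of the score, is nonsingular.

A function $F$ of the data has \emph{order $k$} if
\[
F(x)=\sum_{S\subset\{1,\dots,N\},\ |S|\le k}F_S(x_S),\qquad x_S=(x_i)_{i\in S}.
\]
Thus order $k$ implies order $k+1$, order $0$ means independent of the data, and order $-1$ means zero. The functions of order $k$ are exactly those with an unbiased estimator based on a uniformly drawn minibatch of size $k$. Our functions of the data take values in functions or distributions of $z$. Differentiation in $z$ preserves the order, and multiplication by $\partial_jU$ raises it by at most one.

\subsection{Devising Minibatch Dynamics with the Correct Target}
We consider Markov processes in which $\theta$ moves continuously and $r$ may also jump, with generator
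\begin{equation}\label{eq:gen}
L\varphi=f\cdot\nabla\varphi+\sum_{a,c}D_{ac}\partial_a\partial_c\varphi
+\int\big[\varphi(\theta,r+h)-\varphi(z)-\one_{|h|\le1}\,h\cdot\nabla_r\varphi(z)\big]\,\nu(z,\rd h).
\end{equation}
For $\nu=0$ this is the diffusion $\rd z=f\,\rd t+\sqrt{2D}\,\rd W$ of~\cite{MCF}. We assume that $f$ and $D$ are locally integrable, that $D$ is symmetric positive semidefinite, and that for all $R<\infty$
\begin{equation}\label{eq:levy}
\int_{|\theta|\le R}\rho(z)\int\big(\one_{|h|>1}+|h|^2\,\one_{|h|\le1,\,|r|\le R}\big)\,\nu(z,\rd h)\,\rd z<\infty .
\end{equation}

For $1\le b\le N$, a \emph{$b$-sampler} assigns such a generator to each dataset, so that $f$ and $D$ have order $b$, and $\nu=\sum_{|S|\le b}\nu_S$ with nonnegative kernels $\nu_S$ that depend only on $x_S$. This is the form that a minibatch algorithm takes in the small step size limit. If each step draws $S$ independently of the data and then moves with coefficients computed from $x_S$, the limiting generator is the average over $S$. The coefficients may involve Hessians, clipped gradients, or likelihood values at other parameters.

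The sampler is \emph{exact} if the stationary Fokker--Planck equation holds for every dataset:
\begin{equation}\label{eq:exact}
\int L\varphi\;e^{-H}\,\rd z=0\qquad\text{for all }\varphi\in C_c^\infty(\R^n),\ x\in\cX^N .
\end{equation}
By Dynkin's formula, Eq.~\eqref{eq:exact} is necessary for the target to be stationary, so our completeness theorem applies to every $b$-sampler with the correct stationary distributions. The converse needs a well-posed, nonexplosive process, which must be checked separately here as in~\cite{MCF}.

In Eq.~\eqref{eq:exact}, the jumps act like a drift. Define a vector-valued distribution $\kappa$, with zero $\theta$-components, by
\begin{equation}\label{eq:kappa}
\langle\rho\kappa,\psi\rangle=\int\rho(z)\int\Big(\int_0^1 h\cdot\big[\psi(\theta,r+th)-\one_{|h|\le1}\psi(z)\big]\,\rd t\Big)\nu(z,\rd h)\,\rd z
\end{equation}
for $\psi\in C_c^\infty(\R^n;\R^m)$. The innermost integral is bounded by $\|\psi\|_\infty\operatorname{diam}(\operatorname{supp}\psi)$ when $|h|>1$, and by $|h|^2\|\nabla\psi\|_\infty$ when $|h|\le1$. Hence Eq.~\eqref{eq:levy} makes $\kappa$ well defined. It has order $b$ because it is linear in $\nu$. Taking $\psi=e^{-U}\nabla_r\varphi$ shows that Eq.~\eqref{eq:exact} is equivalent to
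\begin{equation}\label{eq:FP}
\sum_a\partial_a\Big[e^{-H}(f+\kappa)_a-\sum_c\partial_c\big(e^{-H}D_{ac}\big)\Big]=0
\end{equation}
in the sense of distributions. We therefore apply the formula of~\cite{MCF} to the total drift:
\begin{equation}\label{eq:recipe}
f+\kappa=-M\nabla H+\Gamma,\qquad \Gamma_a=\sum_c\partial_cM_{ac},\qquad M=D+Q,\quad Q^T=-Q .
\end{equation}
Our recipe specifies how $M$ may depend on the data. Call $M$ \emph{$b$-admissible} if its $r$-columns $M_{a\alpha}$ have order $b$ and its $\theta$-columns have the form
\begin{equation}\label{eq:adm}
M_{aj}=G_{aj}+\sum_lT_{ajl}\,\partial_lU,\qquad T_{ajl}=-T_{alj},\qquad G,\,T\text{ of order }b-1 .
\end{equation}
The $r$-columns may thus use the whole minibatch, while $G$ and $T$ leave one observation out.

\begin{theorem}\label{thm:valid}
Let $M$ be $b$-admissible, with a locally integrable, positive semidefinite symmetric part $D$. Let $\nu=\sum_{|S|\le b}\nu_S$ be as above, and suppose that the drift $f$ defined by Eq.~\eqref{eq:recipe} is locally integrable. Then $(f,D,\nu)$ is an exact $b$-sampler.
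\end{theorem}
\begin{proof}
The matrix $M$ has order $b$, and so do $D$, $\Gamma$ and $M\nabla K$. The skew-symmetry of $T$ gives $\sum_jM_{aj}\partial_jU=\sum_jG_{aj}\partial_jU$, which also has order $b$. Hence $f$ has order $b$. As in~\cite{MCF}, the bracket in Eq.~\eqref{eq:FP} equals $\sum_c\partial_c(e^{-H}Q_{ac})$, and its divergence vanishes because $Q$ is skew-symmetric.
\end{proof}

\subsection{Completeness within Minibatch Samplers}
Our main result is the converse of Theorem~\ref{thm:valid}.

\begin{theorem}\label{thm:complete}
Assume (A), $N\ge 2b+2$ and $m\ne1$. For every exact $b$-sampler there is a skew-symmetric $Q$ of order $b$ such that Eq.~\eqref{eq:recipe} holds and $D+Q$ is $b$-admissible. If $D$ and $f+\kappa$ are smooth in $z$, then $Q$, $G$ and $T$ can be taken smooth. In general they are distributions in $z$.
\end{theorem}

The model and the sample size are fixed in Theorem~\ref{thm:complete}, so the sampler may be tailored to both. No ellipticity, ergodicity or global integrability of the current is required. The case $m=1$ is covered by appending a second, motionless Gaussian auxiliary variable. Alternatively, the conclusion holds for $m=1$ up to one explicit extra drift term (Remark~\ref{rem:m1}).

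The condition on $N$ does not involve the dimension, and it cannot be weakened.

\begin{theorem}\label{thm:sharp}
Let $1\le b<N\le 2b+1$. There are a model satisfying (A), with $d=1$ and $m=2$, and an exact $b$-sampler for which no $Q$ of order $b$ satisfies Eq.~\eqref{eq:recipe}. The sampler is a smooth, uniformly elliptic diffusion that has the target as its stationary distribution, and its $D$ is a sum of positive semidefinite minibatch terms.
\end{theorem}

For $b=N$ every function has order $b$, and the existence of $Q$ is the fixed-target statement of~\cite{MCF,Barp,LeeTrutnau} (see Remark~\ref{rem:fixed}). Over the models satisfying (A) with $n\ge2$ and $m\neq 1$, a matrix $Q$ of order $b$ is therefore guaranteed exactly when $b=N$ or $N\ge2b+2$. Theorems~\ref{thm:complete} and~\ref{thm:sharp} are proved in the Supplement.

\subsection{A Practical Update Rule}
Take $\nu=0$ and a smooth $b$-admissible $M$. Draw a set $S$ of size $b-1$ uniformly, and then one more index $i\notin S$ uniformly. The estimate
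\[
\hat g=\sum_{k\in S}\nabla u(\theta;x_k)+(N-b+1)\nabla u(\theta;x_i)
\]
satisfies $\mathbb{E}[\hat g\mid S]=\nabla U$. Let $\hat G$ and $\hat T$ be unbiased estimates of $G$ and $T$ from $x_S$, and let $\hat M_{a\alpha}$ be an unbiased estimate of $M_{a\alpha}$ from $x_{S\cup\{i\}}$. Put
\[
\hat M_{aj}=\hat G_{aj}+\sum_l\hat T_{ajl}\hat g_l,\qquad
\hat f_a=-\sum_j\hat G_{aj}\hat g_j+\sum_c\big(\partial_c\hat M_{ac}-\hat M_{ac}\partial_cK\big).
\]
Conditioning on $S$ gives $\mathbb{E}\hat M=M$ and $\mathbb{E}\hat f=f$. Given a positive semidefinite unbiased estimate $\hat D$ of $D$, the update
\[
z_{t+1}\leftarrow z_t+\epsilon\hat f(z_t)+\mathcal{N}\big(0,2\epsilon\hat D(z_t)\big)
\]
has limiting generator $L$ as $\epsilon\to0$. A fixed step size still incurs the usual discretization bias.

\section{Applying the Theory to Analyze and Construct Samplers}
\label{sec:apply}
\subsection{Placing Previous Algorithms within the Framework}

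\paragraph{Langevin dynamics}
Stochastic gradient Langevin dynamics~\cite{SGLD} and its Riemannian version with the expected Fisher metric~\cite{SGRLD} have a data-independent $M$. They are $1$-samplers whatever batch size is used, since averaging a gradient estimate gives a function of order one. For models with sufficiently unbounded scores, such as Gaussian linear regression, data-independent matrices account for all $1$-samplers.

\begin{corollary}\label{cor:one}
Let $m=0$ and $N\ge4$, and suppose that the convex hull of $\{\nabla u(\theta;\xi):\xi\in\cX\}$ is $\R^d$ for each $\theta$. Then every smooth exact $1$-sampler satisfies Eq.~\eqref{eq:recipe} with one pair $D(\theta),Q(\theta)$ that is the same for all datasets.
\end{corollary}

\paragraph{Hamiltonian dynamics and thermostats}
Stochastic gradient HMC~\cite{SGHMC} with a fixed friction matrix, and the thermostat of~\cite{SGNHT}, also have a data-independent $M$. The friction lies in the $r$-columns, so Theorem~\ref{thm:valid} allows it to depend on the same minibatch as the gradient. In the Riemannian HMC sampler of~\cite{MCF}, the metric also enters the $\theta$-columns, and Theorem~\ref{thm:valid} applies when it is estimated from $b-1$ of the observations.

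\paragraph{Zig-Zag with subsampling}
Consider the sampler of~\cite{ZigZag} with Gaussian velocities, so that $K=K_0(\theta)+|r|^2/2$. Here $\dot\theta=r$, and $r_j$ changes sign at rate $(r_j\partial_jK_0)_++\sum_i(r_j\partial_ju(\theta;x_i))_+$. The rates at $r_j=t$ and $r_j=-t$ differ by $t\,\partial_jH$. Since $\int_{|r_j|}^\infty te^{-t^2/2}\rd t=e^{-r_j^2/2}$, Eq.~\eqref{eq:kappa} gives $f+\kappa=(r,-\nabla_\theta H)$. This is a $1$-sampler with the same $M$ as HMC, in line with the view of velocity jumps as a substitute for the force~\cite{MRZ}.

\paragraph{Adaptive preconditioners}
Adaptive samplers are biased when $\Gamma$ is dropped~\cite{Rensmeyer}, and computing a preconditioner and a gradient from the same batch is a known source of bias in optimization~\cite{Nayak}. One might hope to remove the second bias with a further correction term. For scalar preconditioners this is impossible without enlarging the minibatch.

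\begin{corollary}\label{cor:scalar}
Assume (A) and $N\ge2b+2$. If the $\theta\theta$-block of $D$ in an exact $b$-sampler is $\sigma I$ for a scalar $\sigma$, then $\sigma$ has order $b-1$.
\end{corollary}

For example, take $u=|\theta-\xi|^2/2$, and let $\sigma$ be the average of $(1+|\nabla\widetilde U|^2)^{-1/2}$ over minibatches of size $b$, where $\nabla\widetilde U$ is the usual stochastic gradient. A mixed derivative of $\sigma$ in $x_1,\dots,x_b$ is a $b$-th derivative of a nonpolynomial function, so $\sigma$ does not have order $b-1$. No drift, auxiliary variables or velocity jumps computed from $b$ observations can make this diffusion coefficient exact.

\paragraph{Samplers on manifolds}
The recipe of~\cite{Barp} has a third term, indexed by a cohomology group, for currents that come from no $Q$. A net circulation around a circle is the simplest example. Small minibatches cannot produce such a current.

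\begin{corollary}\label{cor:manifold}
Let $\theta$ range over a smooth manifold without boundary, with a smooth positive prior and $m=0$. Assume (A) in each chart and $N\ge2b+2$. Then every smooth exact $b$-sampler satisfies Eq.~\eqref{eq:recipe} in each chart, with a globally defined skew-symmetric tensor field $Q$ of order $b$.
\end{corollary}

\subsection{A Sampler with Added Diffusion along Level Sets}
All the Euclidean examples of exact samplers above have $T=0$. We now show that $T$ cannot be omitted from the recipe. Let $m=0$, $d\ge2$, $\gamma>0$ and $g_i=\nabla u(\theta;x_i)$. Take $Q=0$ and
\[
D=I+\frac\gamma2\sum_{i,k}\Big[|g_i+g_k|^2I-(g_i+g_k)(g_i+g_k)^T+g_ig_i^T+g_kg_k^T\Big].
\]
Each bracket is positive semidefinite and uses at most two observations. Expanding the sum gives
\[
D=\Big(1+\gamma N\sum_i|g_i|^2\Big)I+\gamma\big(|\nabla U|^2I-\nabla U\nabla U^T\big).
\]
The first term is a matrix $G$ of order one. The second adds noise along the level sets of the full-data likelihood, and corresponds to $T_{ajl}=\gamma(\one_{a=j}\partial_lU-\one_{a=l}\partial_jU)$. By Theorem~\ref{thm:valid}, this defines an exact $2$-sampler, although a direct estimate of $D\nabla U$ would use three observations. For $u=|\theta-\xi|^2/2$ and $N\ge 2$, the matrix $D$ does not have order one, so it is not the symmetric part of any $2$-admissible matrix with $T=0$. We make no claim about how fast this sampler mixes.

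\section{Conclusion}
We characterized the exact continuous-time samplers that read $b$ of $N\ge2b+2$ observations at a time. They are given by the two-matrix recipe with a $b$-admissible $D+Q$, and the bound on $N$ is optimal. The characterization concerns generators, and says nothing about mixing rates or finite step sizes. It does not cover jumps in $\theta$, models that violate (A), or coefficients that depend on a nonlinear summary of the full data, such as the posterior mode. These are natural directions for further work.

\newpage
\appendix
\section*{Supplementary Material}
\renewcommand\theequation{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Completeness}
The proof of Theorem~\ref{thm:complete} has three parts.
\begin{itemize}
\item We split each function of the data into components of pure order. On the top component, multiplication by $\partial_jU$ acts as a raising operator $R_j$.
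\item We show that, below half the sample size, every relation $\sum_jR_jv_j=0$ comes from a skew-symmetric matrix.
\item We use this fact to remove the top component of the probability current, construct $Q$, and identify the form of $M$.
\end{itemize}

\subsection{Decomposing Functions of the Data}
Let $\cF$ be the real vector space of all maps from $\cX^N$ to distributions on $\R^n$. Put $e_0(\theta;\xi)=1$ and $e_j(\theta;\xi)=\partial_ju(\theta;\xi)$, and let $p,q$ range over $\{0,\dots,d\}$. By (A), each $\theta_0$ has a neighborhood on which the matrix $(e_q(\theta;\xi_p))_{p,q}$ is invertible, for some $\xi_0,\dots,\xi_d\in\cX$. Invert these matrices and combine the inverses with a locally finite partition of unity. This gives smooth functions $\lambda_p(\cdot\,;\xi)$, only finitely many of which are nonzero on any compact set, such that
\[
\sum_{\xi\in\cX}\lambda_p(\theta;\xi)\,e_q(\theta;\xi)=\one_{p=q}.
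\]
Write $x^{i\to\xi}$ for the dataset with $x_i$ replaced by $\xi$, and define operators on $\cF$ by
\[
(E^i_{pq}F)(x)=e_p(\theta;x_i)\sum_\xi\lambda_q(\theta;\xi)\,F(x^{i\to\xi}).
\]
They preserve smoothness in $z$, operators with different $i$ commute, and
\begin{equation}\label{eq:units}
E^i_{pq}E^i_{p'q'}=\one_{q=p'}\,E^i_{pq'} .
\end{equation}
The function $E^i_{00}F$ does not depend on $x_i$, and it equals $F$ if $F$ does not depend on $x_i$. Set
\[
\Pi_S=\prod_{i\in S}(1-E^i_{00})\prod_{i\notin S}E^i_{00},\qquad \Pi_k=\sum_{|S|=k}\Pi_S .
\]
The $\Pi_S$ are projections that annihilate one another and sum to the identity. Moreover, $\Pi_SF$ depends only on $x_S$, and it vanishes if $F$ is independent of some $x_i$ with $i\in S$. Hence $F$ has order $k$ if and only if $\Pi_{k'}F=0$ for all $k'>k$.

For $1\le j\le d$, define
\[
R_j=\sum_iE^i_{j0},\qquad \Lambda_j=\sum_iE^i_{0j}.
\]
By Eq.~\eqref{eq:units}, $R_j$ maps $\Pi_k\cF$ into $\Pi_{k+1}\cF$, $\Lambda_j$ maps $\Pi_k\cF$ into $\Pi_{k-1}\cF$, and
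\begin{equation}\label{eq:comm}
R_jR_l=R_lR_j,\qquad \Lambda_lR_j-R_j\Lambda_l=\sum_i\big(\one_{j=l}E^i_{00}-E^i_{jl}\big).
\end{equation}
Let $\delta_aF=e^{U}\partial_a(e^{-U}F)=\partial_aF-(\partial_aU)F$. These operators commute, and $\delta_\alpha=\partial_\alpha$ for the auxiliary coordinates. If $F$ has order $k$, then
\begin{equation}\label{eq:symbol}
\Pi_{k+1}\big((\partial_jU)F\big)=R_j\Pi_kF,\qquad \Pi_{k+1}\delta_jF=-R_j\Pi_kF .
\end{equation}
To check the first identity, it suffices to take $F=\Pi_SF$ with $|S|=k$, since lower components contribute to neither side. For $i\notin S$ we have $e_j(\theta;x_i)F=E^i_{j0}F\in\Pi_{k+1}\cF$. For $i\in S$, the product $e_j(\theta;x_i)F$ has order $k$, and $E^i_{j0}F=0$. Summing over $i$ proves the first identity. The second follows because $\partial_jF$ has order $k$.

\subsection{Relations among the Raising Operators}
The next lemma is a vanishing statement for Koszul homology. Its proof is a direct version of Kostant's Laplacian argument~\cite{Kostant}, with an additional step at the boundary $2k=N$.

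\begin{lemma}\label{lem:koszul}
Let $j,l$ range over a nonempty set $J\subset\{1,\dots,d\}$, and let $v_j\in\Pi_k\cF$ satisfy $\sum_jR_jv_j=0$. Suppose that either
\begin{itemize}
\item[(a)] $2k<N$, or
\item[(b)] $2k\le N$ and $v_j=\sum_lR_lF_{jl}$ for some $F_{jl}\in\cF$.
\end{itemize}
Then $v_j=\sum_lR_ly_{jl}$ for some $y_{jl}=-y_{lj}\in\Pi_{k-1}\cF$. If the $v_j$, and in case (b) the $F_{jl}$, are smooth in $z$, then the $y_{jl}$ can be taken smooth.
\end{lemma}
\begin{proof}
We first construct an inner product. Let $\mathcal{C}$ be the finite family of products $C=C^1\cdots C^N$, where each $C^i$ is one of the $E^i_{pq}$ or is $1-\sum_pE^i_{pp}$. By Eq.~\eqref{eq:units}, the span of $\mathcal C$ is an algebra that contains the identity and all the $E^i_{pq}$. Let $V$ be the span of all $Cv_j$ and, in case (b), all $CF_{jl}$. This space is finite dimensional and invariant under the algebra. It consists of smooth elements if its generators are smooth. Choose any inner product $(\cdot,\cdot)$ on $V$, and put
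\[
\langle F,F'\rangle=\sum_{C\in\mathcal C}(CF,CF').
\]
This is positive definite, since the identity lies in the span of $\mathcal C$. Fix $i$, and let $C'$ be any product of factors at the other indices. Then
\[
\sum_{p,q}(C'E^i_{pq}E^i_{p'q'}F,\,C'E^i_{pq}F')
=\sum_p(C'E^i_{pq'}F,\,C'E^i_{pp'}F')
=\sum_{p,q}(C'E^i_{pq}F,\,C'E^i_{pq}E^i_{q'p'}F').
\]
The remaining factor $1-\sum_pE^i_{pp}$ annihilates both $E^i_{p'q'}$ and $E^i_{q'p'}$. Hence $E^i_{pq}$ and $E^i_{qp}$ are adjoint for $\langle\cdot,\cdot\rangle$. In particular $R_j^*=\Lambda_j$, and $E^i_{00},\dots,E^i_{dd}$ are orthogonal projections with mutually orthogonal ranges.

Consider the subspace of $(\Pi_kV)^J$ formed by the vectors $(\sum_lR_ly_{jl})_j$, where $y$ is skew-symmetric with entries in $\Pi_{k-1}V$. Subtract from $v$ its orthogonal projection onto this subspace. The hypotheses are unchanged, because the $R_j$ commute, and it remains to show that now $v=0$. Orthogonality gives $\Lambda_lv_j=\Lambda_jv_l$. On $\Pi_kV$ we have $\sum_iE^i_{00}=N-k$. Writing $\|v\|^2=\sum_j\|v_j\|^2$, Eq.~\eqref{eq:comm} therefore yields
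\[
0=\sum_{j,l}\langle\Lambda_lR_jv_j,v_l\rangle
=\sum_{j,l}\|\Lambda_lv_j\|^2+(N-k)\|v\|^2-\sum_i\sum_{j,l}\langle E^i_{jl}v_j,v_l\rangle .
\]
For each $i$, the identity $E^i_{jl}=E^i_{j0}E^i_{0l}$ and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_{j,l}\langle E^i_{jl}v_j,v_l\rangle
&=\sum_{j,l}\langle E^i_{0l}v_j,E^i_{0j}v_l\rangle
\le\sum_{j,l}\|E^i_{0l}v_j\|^2\\
&=\sum_{j,l}\langle E^i_{ll}v_j,v_j\rangle
\le\sum_j\langle(1-E^i_{00})v_j,v_j\rangle .
\end{align*}
The last expression sums over $i$ to $k\|v\|^2$. We conclude that
\[
\sum_{j,l}\|\Lambda_lv_j\|^2+(N-2k)\|v\|^2\le0 .
\]
In case (a) this forces $v=0$. In case (b) it forces $\Lambda_lv_j=0$ for all $j,l$, and then $\|v_j\|^2=\sum_l\langle\Lambda_lv_j,F_{jl}\rangle=0$.
\end{proof}

Unless stated otherwise, we apply the lemma with $J=\{1,\dots,d\}$.

\subsection{Constructing the Matrices}
\begin{proof}[Proof of Theorem~\ref{thm:complete}]
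Put $A=\rho D$ and $B=\rho(f+\kappa)$, both of order $b$. Eq.~\eqref{eq:FP} reads $\sum_a\delta_aB_a=\sum_{a,c}\delta_a\delta_cA_{ac}$. For any matrix $W$ with symmetric part $A$, define the \emph{residual}
\[
w_a=B_a-\sum_c\delta_cW_{ac}.
\]
Since the $\delta_a$ commute, every such residual satisfies
\begin{equation}\label{eq:closed}
\sum_a\delta_aw_a=0 .
\end{equation}
Eq.~\eqref{eq:recipe} with $M=W/\rho$ is equivalent to $w=0$. We start from
\[
W=\begin{pmatrix}A_{\theta\theta}&2A_{\theta r}\\0&A_{rr}\end{pmatrix}
\]
and add skew-symmetric matrices of order $b$ until the residual vanishes.

\emph{Step 1: reducing the residual to order $b$.}
Because the lower left block of $W$ is zero, the components $w_\alpha$ have order $b$. The components $w_j$ have order $b+1$, and Eq.~\eqref{eq:symbol} gives
\[
v_j:=\Pi_{b+1}w_j=\sum_lR_l\Pi_bA_{jl}.
\]
Applying $\Pi_{b+2}$ to Eq.~\eqref{eq:closed}, we obtain
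\begin{equation}\label{eq:top}
\sum_jR_jv_j=\sum_{j,l}R_jR_l\Pi_bA_{jl}=0 .
\end{equation}
Since $2(b+1)\le N$, Lemma~\ref{lem:koszul}(b) gives a skew-symmetric $y$ of order $b$ with $v_j=\sum_lR_ly_{jl}$. Subtract $y$ from the upper left block of $W$. This replaces $w_j$ by $w_j+\sum_l\delta_ly_{jl}$, whose $\Pi_{b+1}$-component is zero by Eq.~\eqref{eq:symbol}. The whole residual now has order $b$.

\emph{Step 2: removing the residual when $m=0$.}
Suppose that $w$ has order $k$, where $0\le k\le b$. Applying $\Pi_{k+1}$ to Eq.~\eqref{eq:closed} gives $\sum_jR_j\Pi_kw_j=0$. By Lemma~\ref{lem:koszul}(a), $\Pi_kw_j=\sum_lR_ly_{jl}$ with $y$ skew-symmetric of order $k-1$. Subtracting $y$ from $W$ lowers the order of the residual to $k-1$. After the steps $k=b,\dots,0$, the residual is zero.

\emph{Step 3: removing the residual when $m\ge2$.}
Fix $\eta\in C_c^\infty(\R)$ with $\int\eta=1$. For a coordinate $s$, define an antiderivative by
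\[
I_sF(z_s)=\int\eta(\tau)\int_\tau^{z_s}F(\tau')\,\rd\tau'\,\rd\tau ,
\]
with the other coordinates held fixed. It extends to distributions by $\langle I_sF,\varphi\rangle=-\langle F,\tilde\varphi\rangle$, where $\tilde\varphi$ is the test function with $\partial_s\tilde\varphi=\varphi-\eta(z_s)\int\varphi\,\rd z_s$. The operator $I_s$ preserves order and smoothness and satisfies $\partial_sI_sF=F$. It commutes with derivatives in the other coordinates and with multiplication by smooth functions of them.

Let $s\ne t$ be two auxiliary coordinates, so that $I_s$ commutes with $\delta_a$ for $a\ne s$. For each $a\ne s$, add $I_sw_a$ to $W_{as}$ and subtract it from $W_{sa}$. The components $a\ne s$ of the residual become zero. By Eq.~\eqref{eq:closed}, the remaining component becomes
\[
w^*=w_s+\sum_{a\ne s}\delta_aI_sw_a=w_s-I_s\partial_sw_s .
\]
Thus $w^*$ has order $b$, and $\partial_sw^*=0$. Now add $I_tw^*$ to $W_{st}$ and subtract it from $W_{ts}$. This cancels $w^*$, and it leaves component $t$ unchanged because $\partial_sI_tw^*=0$. The residual is zero.

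\emph{Step 4: the form of $M$.}
In both cases, $M=W/\rho$ has order $b$, has symmetric part $D$, and satisfies Eq.~\eqref{eq:recipe}. For each row $a$, that equation shows that
\[
\sum_jM_{aj}\partial_jU=\Gamma_a-\sum_cM_{ac}\partial_cK-(f+\kappa)_a
\]
has order $b$. By Eq.~\eqref{eq:symbol}, $\sum_jR_j\Pi_bM_{aj}=0$. Lemma~\ref{lem:koszul}(a) gives $T_{ajl}=-T_{alj}\in\Pi_{b-1}\cF$ with $\Pi_bM_{aj}=\sum_lR_lT_{ajl}$. Then $G_{aj}=M_{aj}-\sum_lT_{ajl}\partial_lU$ has order $b$ and satisfies $\Pi_bG_{aj}=0$, so it has order $b-1$. This is Eq.~\eqref{eq:adm}. Every operation used preserves smoothness in $z$, which proves the regularity statement.
\end{proof}

\begin{remark}\label{rem:m1}
For $m=1$, Step 3 stops at the residual $w^*$, which depends only on $\theta$ and the data. Step 4 is unaffected. The theorem then holds with one extra term $e^{K}w^*(\theta)$, of order $b$, on the right side of the $r$-component of Eq.~\eqref{eq:recipe}.
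\end{remark}

\begin{remark}\label{rem:fixed}
For a single fixed target, absorb $U$ into $K$, so that $\delta_a=\partial_a$ for all $a$. Step 3 then applies with any two coordinates. For $n\ge2$ this recovers the existence of $Q$ for one target at a time, which is the case $b=N$.
\end{remark}

\section{Proof of Sharpness}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $\cX=\{-1,1\}$, the likelihood $e^{\xi\theta}/(2\cosh\theta)$, and standard Gaussian distributions for the prior and for $r\in\R^2$. Moving the data-independent terms into $K$, we have
\[
u(\theta;\xi)=-\xi\theta,\qquad K=N\log\cosh\theta+\tfrac12\theta^2+\tfrac12|r|^2,\qquad \delta_\theta=\partial_\theta+\sum_ix_i .
\]
Assumption (A) holds. Put $\ell=N-b-1\ge0$ and $k=2b+1-N\ge0$, so that $\ell+k=b$ and $2\ell+k=N-1$. Define
\[
P(x)=\prod_{i=1}^{\ell}(x_{2i-1}-x_{2i})\prod_{i=2\ell+1}^{N-1}(1+x_i).
\]
A function on $\{-1,1\}^N$ has order $b$ exactly when its multilinear expansion has degree at most $b$. Hence $P$ has order $b$, while $x_NP$ does not. Wherever $P\ne0$ we have $\sum_ix_i=k+x_N$. On multiples of $P$, therefore, $\delta_\theta=\tilde\partial+x_N$, where $\tilde\partial=\partial_\theta+k$.

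Choose a nonzero $\chi\in C_c^\infty(\R^3)$, and let $\omega=\partial_{r_1}\chi$, which is also nonzero. Start from the exact $1$-sampler $f=-\nabla H$, $D=I$. Add perturbations $f'$, $D'$ of order $b$, whose only nonzero entries are given by
\[
\rho D'_{\theta\theta}=\varepsilon P\omega,\qquad
\rho f'_\theta=2\varepsilon P\,\tilde\partial\omega,\qquad
\rho f'_{r_1}=\varepsilon P\,(\chi-\tilde\partial^2\chi).
\]
The perturbed sampler is exact, since $x_N^2=1$ gives
\[
\delta_\theta(\rho f'_\theta)+\partial_{r_1}(\rho f'_{r_1})-\delta_\theta^2(\rho D'_{\theta\theta})
=\varepsilon P\Big[2(\tilde\partial+x_N)\tilde\partial+1-\tilde\partial^2-(\tilde\partial+x_N)^2\Big]\omega=0 .
\]
Expand $P$ into monomials, and assign an equal share of $I$ to each. For small $\varepsilon>0$, this writes $I+D'$ as a sum of uniformly positive definite terms, each depending on at most $b$ observations. The drift and the square root of the diffusion matrix are smooth and globally Lipschitz, so the martingale problem is well posed. By Echeverr\'{\i}a's theorem~\cite[Theorem 4.9.17]{EK}, for a diffusion with continuous coefficients, a probability measure that annihilates $L\varphi$ for all $\varphi\in C_c^\infty$ is the marginal of a stationary solution of the martingale problem. The target is thus stationary.

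Suppose that $Q$ satisfies Eq.~\eqref{eq:recipe}. Since $Q_{\theta\theta}=0$ and the unperturbed terms cancel, the $\theta$-row of that equation is
\[
\sum_\alpha\partial_\alpha(\rho Q_{\theta\alpha})=\rho f'_\theta-\delta_\theta(\rho D'_{\theta\theta})
=\varepsilon P\,\tilde\partial\omega-\varepsilon x_NP\,\omega .
\]
The right side does not have order $b$. Hence neither does $Q$.
\end{proof}

\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:one}]
The hypothesis implies (A), so Theorem~\ref{thm:complete} gives Eq.~\eqref{eq:adm} with smooth, data-independent $G$ and $T$. Fix $\theta$ and $\zeta\in\R^d$, and take all observations equal to $\xi$. Then
\[
0\le\zeta^TD\zeta=\zeta^TG\zeta+N\sum_{a,j,l}\zeta_a\zeta_jT_{ajl}\,\partial_lu(\theta;\xi).
\]
This affine function of $\nabla u(\theta;\xi)$ is nonnegative on a set whose convex hull is $\R^d$, so its linear part vanishes. Thus $T$ is also skew-symmetric in its first two indices, and hence in all three. In particular, $D$ is the symmetric part of $G$. The contribution of $T$ to $\rho f_a$ is
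\[
\sum_{j,l}\delta_j\big(\rho T_{ajl}\partial_lU\big)=\sum_{j,l}\partial_j(\rho T_{ajl})\,\partial_lU=\sum_l\delta_lY_{al},
\qquad Y_{al}=-\sum_j\partial_j(\rho T_{ajl}),
\]
because all terms symmetric in $j,l$ cancel. The matrix $Y$ is skew-symmetric and independent of the data. We may therefore take $Q=(G-G^T)/2+Y/\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
Let $F=\Pi_b(\rho\sigma)$. Eq.~\eqref{eq:top}, which holds for every $m$, gives $\sum_jR_j^2F=0$. The operator $\sum_iE^i_{11}$ is a sum of commuting projections and commutes with $\Pi_b$. By Eq.~\eqref{eq:units}, $R_1$ raises its eigenvalues by one and the other $R_j$ preserve them. If $F\ne0$, its nonzero eigencomponent $F'$ with the largest eigenvalue therefore satisfies $R_1^2F'=0$. Apply Lemma~\ref{lem:koszul} with $J=\{1\}$, for which the only skew-symmetric matrix is zero. Case (b) with $k=b+1$ gives $R_1F'=0$, and case (a) with $k=b$ then gives $F'=0$. This is a contradiction, so $F=0$ and $\sigma$ has order $b-1$.
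\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
In each chart, let $\rho$ be the density of the prior, and let $\operatorname{div}$ denote divergence with respect to the posterior. The residual $w_j=\rho f_j-\sum_l\delta_l(\rho D_{jl})$ is $\rho$ times the globally defined vector field $\varphi\mapsto L\varphi-\operatorname{div}(D\,\rd\varphi)$. Likewise, if $y$ is $\rho$ times a skew-symmetric contravariant tensor field, then $\sum_l\delta_ly_{jl}$ is $\rho$ times a globally defined vector field.

Suppose that the current residual has order $k$, starting with $k=b+1$. In each chart diffeomorphic to $\R^d$, Step 1 (for $k=b+1$) or Step 2 (for $k\le b$) gives a smooth skew-symmetric $y$ of order $k-1$ such that $w_j-\sum_ly_{jl}\partial_lU$ has order $k-1$. This condition is independent of the coordinates and contains no derivative of $y$. It is therefore preserved when the local solutions are combined by a data-independent partition of unity. Subtracting the resulting global $y$ from $W$ lowers the order of the residual to $k-1$. After the step $k=0$ the residual vanishes, and the skew-symmetric part of $W/\rho$ is the required $Q$.
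\end{proof}

\end{document}
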